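\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\vx}{{\bf x}}
\newcommand{\va}{{\bf a}}
\newcommand{\vb}{{\bf b}}
\newcommand{\ve}{{\bf e}}
\newcommand{\vf}{{\bf f}}
\newcommand{\vg}{{\bf g}}
\newcommand{\vs}{{\bf s}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vw}{{\bf w}}
\newcommand{\vy}{{\bf y}}
\newcommand{\mU}{{\bf U}}
\newcommand{\mP}{{\bf P}}
\newcommand{\mI}{{\bf I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Escape Exponents of Kaczmarz Phase Retrieval\\ with and without Data Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
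Local convergence proofs for Kaczmarz phase retrieval need the iterates to stay near the signal. For a relative initial error $\delta$, the known bound on the probability that they escape is $O(\delta^2)$. We study how far this can be improved for real Gaussian measurements in dimension $n$, when $\delta$ is small and $n$ is large. With a new measurement in every iteration, the escape probability is at most $\delta^{(1/3-\eta)n}$ for any $\eta>0$, and the constant $1/3$ is optimal. With $m$ reused measurements it is at least $\delta^{(1/4+\eta)n}$, provided that $m/n$ is large, $\ln m=o(n)$, and $\delta\ge \ln n/(m\sqrt n)$. Thus the independence assumption gives the wrong exponent even for a superpolynomial supply of data. The cause is a small set of measurements that are selected repeatedly with the wrong sign. We also prove the matching upper bound $\delta^{(1/4-\eta)n}$ for runs of $O(n\ln(1/\delta))$ iterations at a sufficiently large fixed ratio $m/n$.
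\end{abstract}

\section{Introduction}

Real phase retrieval asks for a vector $\vx^*\in\R^n$, up to sign, given the magnitudes
\begin{equation}\label{model}
|\ip{\va_j}{\vx^*}|,\qquad j=1,\dots,m.
\end{equation}
Throughout, $\vx^*$ is a fixed unit vector, the sensing vectors $\va_j\sim\mathcal N(0,\mI)$ are independent, and $\alpha=m/n$ is the sampling rate.

Each measurement places $\vx^*$ on one of two parallel hyperplanes. The randomized Kaczmarz method selects a measurement at random and projects the current estimate onto the nearer of the two. It was adapted to phase retrieval in \cite{Wei,LGL} from the linear solver analyzed in \cite{SV}. A projection onto the correct hyperplane never increases the error. A projection onto the wrong one can, so there is a chance that the iterates leave the neighborhood of $\vx^*$.

\subsection{Motivation}

The \emph{independence assumption} treats the selected sensing vector as independent of the current estimate. It holds if each iteration uses a new measurement, and it fails if a finite pool is reused. Li, Jiao and Gu \cite{LJG} bound the mean error after one iteration without it. Their upper and lower bounds both approach the value for independent data as $\alpha\to\infty$, which suggests that a large pool makes reuse harmless.

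Their analysis retains another assumption: in \cite[Remark 1]{LJG}, every iterate is taken to be at least as close to $\vx^*$ as to $-\vx^*$. We ask how often this fails, and whether the answer depends on data reuse.

\begin{defi}[Escape and Crossing]
Fix $r_*\in(0,1]$. The iterates \emph{escape} at time $t$ if $\|\vx_t-\vx^*\|>r_*$. They \emph{cross} at time $t$ if $\|\vx_t+\vx^*\|<\|\vx_t-\vx^*\|$.
\end{defi}

Crossing implies escape. We prove lower bounds for crossing and upper bounds for escape, so each bound applies to both events.

\subsection{Related Works}

\subsubsection{Linear convergence with data reuse \cite{LJG}}

For large $\alpha$, one iteration multiplies the mean squared error by at most $1-C_2/n$. This holds for every sufficiently small error, including one that depends on the data. The proof bounds the singular values of all row submatrices of a given size, and we use an estimate of the same kind. The probability of escape is not estimated there.

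\subsubsection{Stability guarantees \cite{TV,JG}}

Tan and Vershynin \cite[Theorem 4.3]{TV} and Jeong and G\"unt\"urk \cite[Theorem 1.1]{JG} also treat a finite pool with $m\ge Cn$. By stopping the supermartingale $\|\vx_t-\vx^*\|^2$, they bound the probability of ever escaping by $O(\delta^2)$, where $\delta=\|\vx_0-\vx^*\|$. Jeong and G\"unt\"urk remark that this is not tight, and suggest that every fixed power of $\delta$ should be attainable. We know of no earlier lower bound.

\subsubsection{Online dynamics \cite{LGL,TV2}}

For independent data, \cite{LGL} describes the high-dimensional limit of the iterates, and \cite{TV2} proves convergence from an arbitrary initialization. These works concern typical trajectories. The difference between the two data models that we find lies in the rare ones.

\subsection{Main Contribution}

Write the escape probability as $\delta^{In}$ and call $I$ the \emph{escape exponent}. For small $\delta$ and large $n$, we prove the following, up to an arbitrarily small error in $I$.
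\begin{itemize}
\item With data reuse, $I\le1/4$ from every starting point with $\delta\ge\ln n/(m\sqrt n)$, whenever $\alpha$ is large and $\ln m=o(n)$ (Theorem \ref{thm1}). This limits any improvement of the guarantees in \cite{LJG,TV,JG}.
\item With data reuse, $I\ge1/4$ for runs of $O(n\ln(1/\delta))$ iterations at a sufficiently large fixed $\alpha$ (Theorem \ref{thm2}). On such runs, the bound $O(\delta^2)$ improves to about $\delta^{n/4}$.
\item Under the independence assumption, $I\ge1/3$ for runs of any length, and this constant is optimal (Theorem \ref{thm3}).
\end{itemize}
We do not prove the upper bound of Theorem \ref{thm2} for runs of unlimited length.

The first proof uses the standard change-of-measure method of large deviations \cite{FW}. Its new ingredient is an escape strategy that is available only with reused data. The second proof runs a linear Kaczmarz process backward in time.

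\subsection{Organization}

Section 2 describes the algorithm and two tools. Section 3 states the three theorems and proves the two on data reuse. Section 4 concludes. Section 5 proves the lemmas and Theorem \ref{thm3}.

\section{Preliminary}

The letters $c,C$ denote positive absolute constants. An event holds \emph{with high probability} if its probability over the sensing vectors tends to one as $n\to\infty$.

\subsection{The Randomized Kaczmarz Iteration}

Put $\vu_j=\pm\va_j/\|\va_j\|$, with the sign chosen so that $y_j:=\vu_j^{\rm T}\vx^*>0$. The sign does not affect the algorithm. We call $\vu_j$ a \emph{row}. If iteration $t$ uses row $j$, the error $\ve_t=\vx_t-\vx^*$ satisfies
\begin{equation}\label{iter}
\ve_t=\ve_{t-1}-(\vu_j^{\rm T}\ve_{t-1}-\xi)\vu_j,
\end{equation}
where the \emph{target} $\xi$ is a point of $\{0,-2y_j\}$ nearest to $\vu_j^{\rm T}\ve_{t-1}$. Ties may be broken by any fixed rule. Call row $j$ \emph{wrong at} $\ve$ if $\vu_j^{\rm T}\ve\le-y_j$. Only a wrong row can have target $-2y_j$, so
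\begin{equation}\label{norm}
\|\ve_t\|^2=\|\ve_{t-1}\|^2-(\vu_j^{\rm T}\ve_{t-1})^2+\xi^2
\le\|\ve_{t-1}\|^2+3(\vu_j^{\rm T}\ve_{t-1})^2.
\end{equation}
The recursion \eqref{iter} is unchanged if $\ve$ and all $y_j$ are multiplied by the same positive number.

For a set $S$ of rows, $\mU_S$ is the matrix with rows $\vu_j^{\rm T}$, $j\in S$, and $\vy_S=(y_j)_{j\in S}$. The \emph{weight} of $S$ is $\|\vy_S\|^2$. We write $z_j(\vb)=\sqrt n\,\vu_j^{\rm T}\vb$ and $p_-=\max(-p,0)$.

\subsection{Finite and Infinite Measurements}

With \emph{finite measurements}, the row indices are independent and uniform on $\{1,\dots,m\}$. Escape probabilities are taken over these indices with the pool fixed, and $\vx_0$ may depend on the pool. With \emph{infinite measurements}, each iteration uses a new Gaussian vector.

The first lemma collects standard facts about the pool. Let $\nu$ be the uniform distribution on the $2m$ points $\pm\sqrt n\,\vu_j$.

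\begin{lem}\label{lem1}
Fix $\zeta>0$ and a continuous $\Phi:\R^3\to\R$ of at most linear growth. If $\alpha\ge\alpha_0(\zeta,\Phi)$, the following hold with high probability.
\begin{enumerate}
\item[(a)] $\frac1m\sum_jz_j(\vb)^2\le2\|\vb\|^2$ for all $\vb$.
\item[(b)] The measure $\nu$ and the standard Gaussian measure differ by at most $\zeta$ on every intersection of at most six half-spaces. Their averages of $\va\mapsto\Phi(\va^{\rm T}\vb_1,\va^{\rm T}\vb_2,\va^{\rm T}\vb_3)$ differ by at most $\zeta$ for all $\vb_1,\vb_2,\vb_3$ in the unit ball.
\item[(c)] For all $|S|\le\ell\le m$, we have $\|\mU_S\mU_S^{\rm T}-\mI\|\le C_1\sqrt{\ell\ln(em/\ell)/n}$ whenever the right side is at most $1$. Here $C_1\ge1$ is an absolute constant.
\end{enumerate}
\end{lem}

By (b), the fraction of rows that are wrong at $\ve$ is at most $\|\ve\|+2\zeta$ when $\|\ve\|<1$.

\subsection{Short Runs}

A short run acts almost as if its rows were orthogonal, whatever their order and however often they repeat.

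\begin{lem}\label{lem2}
There is an absolute $C_0\ge C_1$ with the following property. Put
\[
\mu(\ell)=C_0\sqrt{\ell\ln(em/\ell)/n},
\]
and assume Lemma \ref{lem1}(c) and $\mu(\ell)\le1/10$. Let any sequence of at most $\ell$ iterations lead from $\ve$ to $\ve'$, and let $B$ be the set of rows used. For $j\in B$, let $\xi_j$ be its last target, and put $x_j=\vu_j^{\rm T}\ve$ and $\rho_j=\min(|x_j|,|x_j+2y_j|)$. Then there are $V_j\ge0$ with $\|V\|\le\mu(\ell)\|\rho\|$ such that:
\begin{enumerate}
\item[(a)] $|\vu_j^{\rm T}\ve'-\xi_j|\le V_j$ for $j\in B$.
\item[(b)] If $y_j>V_j$, then $\xi_j=-2y_j$ implies $x_j\le-y_j+V_j$, and $\xi_j=0$ implies $x_j\ge-y_j-V_j$.
\item[(c)] $\ve'=\ve-\mU_B^{\rm T}D$ for some $D$ with $\|D\|\le1.4\|\rho\|$. In particular, $\|\ve'\|\le3\|\ve\|$.
\end{enumerate}
\end{lem}

Lemmas \ref{lem1} and \ref{lem2} are proved in Appendices \ref{app1} and \ref{app2}.

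\section{Analysis of the Escape Probability with and without the Independence Assumption}

In all three theorems, $\delta=\|\vx_0-\vx^*\|$ and $0<\eta<1/4$.

\begin{thm}[Finite measurements, lower bound]\label{thm1}
There are $\alpha_0,\delta_0,H_0>0$, depending only on $\eta$, such that the following holds with high probability if $m\ge\alpha_0n$ and $\ln m=o(n)$. For every $\vx_0$ with $\ln n/(m\sqrt n)\le\delta\le\delta_0$,
\[
\mathbb P\big(\text{crossing within }H_0n\ln(1/\delta)\text{ iterations}\big)\ge\delta^{(1/4+\eta)n}.
\]
\end{thm}

\begin{thm}[Finite measurements, upper bound]\label{thm2}
For every $H\ge1$ there is $\alpha_0(\eta,H)$ with the following property. Fix $\alpha\ge\alpha_0$ and let $m=\lceil\alpha n\rceil$. There is $\delta_0(\eta,H,\alpha,r_*)>0$ such that, with high probability, for every $\vx_0$ with $0<\delta\le\delta_0$,
\[
\mathbb P\big(\text{escape within }Hn\ln(1/\delta)\text{ iterations}\big)\le\delta^{(1/4-\eta)n}.
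\]
\end{thm}

\begin{thm}[Infinite measurements]\label{thm3}
There is $\delta_0(\eta,r_*)>0$ such that, for large $n$ and every $\vx_0$ with $0<\delta\le\delta_0$,
\[
\mathbb P(\text{escape at any time})\le\delta^{(1/3-\eta)n}.
\]
If moreover $\vx_0-\vx^*\perp\vx^*$ and $\ln(1/\delta)=o(n)$, then for large $n$ the probability of crossing within $5n$ iterations is at least $\delta^{(1/3+\eta)n}$.
\end{thm}

\begin{rem}
The lower limit on $\delta$ in Theorem \ref{thm1} is necessary up to logarithms. Since $\mathbb P(y_j\le s)\le s\sqrt n$, with high probability every $y_j$ exceeds $1/(m\sqrt n\ln n)$. Below this radius no row is wrong, the error never increases, and escape is impossible.
\end{rem}

\begin{rem}
Here is an informal account of the constants, in which the \emph{cost} of an event is minus the logarithm of its probability. A new row with $\vu^{\rm T}\ve\approx-y$ costs about $ny^2/(2\|\ve\|^2)$ and adds $3y^2$ to $\|\ve\|^2$. The cost per unit of $\ln\|\ve\|^2$ is therefore $n/6$.

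With reuse, a few rows can be held on their wrong hyperplanes at negligible cost. They sustain an error component of squared norm $T=4\sum y_j^2$. The other rows then produce fluctuations of variance $T/n$ in the remaining directions. Capturing one more row costs $ny^2/(2T)$ and adds $4y^2$ to $T$. The cost per unit of $\ln T$ is only $n/8$.
\end{rem}

\subsection{Proof of Theorem \ref{thm1}}

We need a supply of rows of prescribed weight, and a way to finish the crossing once the error has constant size. The next two lemmas are proved in Appendices \ref{app3} and \ref{app4}.

\begin{lem}\label{lem3}
Fix $\eps\in(0,1)$, and suppose $\alpha\ge C$ and $\ln m=o(n)$. With high probability, whenever $4\ln n/(m^2n)\le W\le\eps/200$ and $S$ has weight at most $W/\eps$, there is a set $B$ disjoint from $S$ with
\[
W\le\|\vy_B\|^2\le5W,\qquad |B|\le5+64Wn/\ln\alpha.
\]
\end{lem}

\begin{lem}\label{lem4}
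Fix $\omega>0$ and let $\alpha\ge\alpha_0(\omega)$. With high probability, from every $\vx=\lambda\vx^*+\vw$ with $\vw\perp\vx^*$, $\lambda\ge0$, $\|\vw\|\ge\omega$ and $\|\vx\|\le2$, the iterates cross within $4n+1$ iterations with probability at least $e^{-C(\omega)n}$. The same bound holds with infinite measurements for large $n$.
\end{lem}

Take $\eps$ small in terms of $\eta$, and put
\[
\Lambda=2\ln(1/\eps),\qquad K=\eps^{-1/8},\qquad k=\lfloor\kappa n/\ln\alpha\rfloor.
\]
Since $\mu(2k)^2\le C\kappa\ln(e/\kappa)$, we can choose $\kappa=\kappa(\eps)$ so that $\mu(2k)\le\eps^5$. Then $k\le\eps^{10}n$, and $k\to\infty$ because $\ln m=o(n)$. Next take a constant $T_1$ small in terms of $\eps$ and $\kappa$. Finally take $\delta_0$ small and $\alpha_0$ large. In this proof, the constants in $O(\cdot)$ are absolute.

A \emph{sweep} of a set uses each of its rows once, in any order. For a set of $\ell\le2k$ rows, the next $\ell$ iterations form a sweep with probability
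\begin{equation}\label{sweep}
\ell!/m^\ell\ge e^{-\ell\ln(em/\ell)}\ge e^{-\eps^{10}n}.
\end{equation}
Say that $\ve$ is \emph{locked at level} $T$ if some set $S$ satisfies
\begin{equation}\label{lock}
|S|\le k,\qquad4\|\vy_S\|^2=T,\qquad\|\mU_S\ve+2\vy_S\|\le\eps\sqrt T,\qquad\|\ve\|^2\le MT.
\end{equation}
Here $M\ge4$ is an absolute constant fixed in Step 1. That step creates a lock, Steps 2 and 3 raise its level, and Step 4 adds up the costs.

\medskip\noindent{\bf Step 1)}
Apply Lemma \ref{lem3} with $S=\emptyset$ and $W=e^{-33}\delta^2/500$. Let $B$ be the resulting set, so $|B|\le k$, and let $\vv$ be the unit vector in the direction of $\mU_B^{\rm T}\vy_B$. Write $\hat\ve=\ve/\|\ve\|$.

While $\ip\vv{\hat\ve}>-1/2$, require the selected row to be not wrong and to satisfy
\[
1\le|z_j(\hat\ve)|\le2,\qquad z_j(\vv)z_j(\hat\ve)\ge\tfrac34z_j(\hat\ve)^2.
\]
By Lemma \ref{lem1}(b), a fraction at least $c$ of the rows qualify. With $a=z_j(\hat\ve)^2/n$, such a row changes $\ip\vv{\hat\ve}$ to at most
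\[
\big(\ip\vv{\hat\ve}-\tfrac34a\big)(1-a)^{-1/2}\le\ip\vv{\hat\ve}-\frac1{5n}.
\]
After at most $8n$ iterations, we have $\ip\vv{\hat\ve}\le-1/2$ and $e^{-33}\delta^2\le\|\ve\|^2\le\delta^2$. Hence
\[
\|\vy_B\|\le\|\ve\|/10,\qquad-\ip{\vy_B}{\mU_B\ve}\ge0.45\|\vy_B\|\|\ve\|.
\]
The rows outside $B'=\{j\in B:\vu_j^{\rm T}\ve<-2y_j\}$ contribute at most $2\|\vy_B\|^2$ to $-\ip{\vy_B}{\mU_B\ve}$. The Cauchy--Schwarz inequality therefore gives $\|\vy_{B'}\|\ge\|\vy_B\|/5$.

Now sweep $B'$. By Lemma \ref{lem2}(b), a row gets target $0$ only if $y_j\le V_j$, and these rows have weight $O(\eps^{10}\delta^2)$. Let $S$ consist of the other rows. By Lemma \ref{lem2}(a) and (c), it satisfies \eqref{lock} with $c\delta^2\le T\le\delta^2$ and an absolute $M$. The whole step has probability at least $e^{-Cn}$.

\medskip\noindent{\bf Step 2)}
Suppose $\ve$ is locked at a level $T\in[c\delta^2,T_1)$. Apply Lemma \ref{lem3} with $W=\eps T/4$, and rescale so that $T=1$. We obtain a set $B$ disjoint from $S$ with
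\[
\Delta:=4\|\vy_B\|^2\in[\eps,5\eps],\qquad|B|\le\eps^2k.
\]
Let $\vv$ be the unit vector in the direction of $\mU_B^{\rm T}\vy_B$, and put $\vv^\perp=\vv-\ip\vv{\hat\ve}\hat\ve$, where $\ve$ is the current error.

We define a new law $\mathbb Q$ for the indices. It makes $\lceil\Lambda n\rceil$ \emph{ordinary} iterations, and we measure time $t$ by their number divided by $n$. After every $\lceil\eps^3n\rceil$ of them it sweeps $S$. It ends with a sweep of $S\cup B$. All sweeps are in uniformly random order.

Let $\chi:\R\to[0,1]$ be even and continuous, equal to $1$ on $[-K,K]$ and to $0$ outside $[-2K,2K]$. An ordinary iteration selects row $j$ with probability proportional to
\begin{equation}\label{tilt}
w_j=\mathbb I\{j\text{ is not wrong}\}\,\chi(z_j(\hat\ve))\,\chi(z_j(\vv^\perp))\,\big(1+\theta(t)z_j(\hat\ve)z_j(\vv^\perp)\big),
\end{equation}
where
\[
\theta(t)=\sqrt2\,(1+\eps^{1/4})\|\vy_B\|e^{t-\Lambda}=O(\sqrt\eps).
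\]
On the support of the cutoffs, the last factor of \eqref{tilt} is $1+O(\eps^{1/4})$. If $\|\ve\|^2\notin[1/2,2M]$ after an ordinary iteration or a sweep, we stop and let $\mathbb Q$ sample uniformly from then on.

Before stopping, an ordinary iteration satisfies, conditionally on the past,
\begin{align}
n\,\E_{\mathbb Q}\big[(\vu_j^{\rm T}\ve)\vu_j\big]&=\ve+\theta\|\ve\|\vv^\perp+O(\eps^3),\label{drift}\\
\text{relative entropy to uniform sampling}&\le\tfrac12(1+C\eps^{1/4})\theta^2+O(\eps^3).\label{entropy}
\end{align}
To check this, let $Z_1,Z_2,Z_3$ be the inner products of a standard Gaussian vector with $\hat\ve$, $\vv^\perp$ and an arbitrary unit vector $\vb$. Then
\[
\E Z_1Z_2=0,\qquad\E Z_1^2Z_2^2\le1,\qquad\E(1+\theta Z_1Z_2)Z_1Z_3=\ip{\hat\ve+\theta\vv^\perp}\vb.
\]
Inserting the cutoffs changes these expectations by $O(\eps^3)$. Passing to averages over the pool also changes them by $O(\eps^3)$, by Lemma \ref{lem1}(b) for finitely many even functions. Removing the wrong rows has the same effect, by Lemma \ref{lem1}(a) and the Cauchy--Schwarz inequality, because their fraction is at most $\sqrt{2MT_1}+2\zeta$. In particular, $\frac1m\sum_jw_j=1+O(\eps^3)$. This proves \eqref{drift}. For \eqref{entropy}, use also $(1+s)\ln(1+s)\le s+s^2/2+|s|^3$ for $|s|\le1/2$.

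\medskip\noindent{\bf Step 3)}
We show that, with $\mathbb Q$-probability at least $1-\eps$, the final error is locked at a level
\begin{equation}\label{newlevel}
T'=1+\Delta+O(\eps^{3/2}).
\end{equation}
Let $\mP$ project onto the span of the rows in $S$, and put $\vf=(\mI-\mP)\ve$ and $F=\|\vf\|^2$. A sweep of $S$ does not change $\vf$. An ordinary iteration changes $F$ by
\begin{equation}\label{dF}
-2(\vu_j^{\rm T}\ve)(\vu_j^{\rm T}\vf)+(\vu_j^{\rm T}\ve)^2\big(1-\|\mP\vu_j\|^2\big).
\end{equation}
In an ordinary iteration, each row has probability at most $3/m$, and $|\vu_j^{\rm T}\ve|\le CK/\sqrt n$. By Lemma \ref{lem1}(a), the increments of $\mU_{S\cup B}\ve$ and $F$ have conditional second moments $O(K^2k/n^2)$ and $O(K^4/n^2)$. Doob's inequality shows that, with probability at least $1-\eps$, both stopped martingales formed from these increments stay within $\eps^3$ of zero. Work on this event. The following estimates hold up to and including the stopping time.

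\emph{The rows of $S$.} Let $\xi$ be the vector of their latest targets, initially $-2\vy_S$, and put $d=\mU_S\ve-\xi$. Between sweeps, $d$ changes by $O(\eps^3)$. By Lemma \ref{lem2}(a), a sweep multiplies $\|d\|$ by at most $\eps^5$. By Lemma \ref{lem2}(b), it changes the target of row $j$ only if $y_j\le|d_j|+V_j$, so the rows that change have weight at most $4\|d\|^2$. This is $O(\eps^2)$ in the first sweep, and $O(\eps^6)$ in each of the other $O(\Lambda\eps^{-3})$ sweeps. Therefore
\begin{equation}\label{held}
\|\mU_S\ve+2\vy_S\|=O(\eps),\qquad\|\ve\|^2=1+F+O(\eps).
\end{equation}

\emph{The norm.} By \eqref{drift}, \eqref{dF} and \eqref{held}, the drift of $F$ per unit time is
\[
-2F+\|\ve\|^2+O(\sqrt\eps)=1-F+O(\sqrt\eps).
\]
Solve this linear recursion, bounding the martingale term by summation by parts. The result is
\begin{equation}\label{normode}
\|\ve(t)\|^2=2+e^{-t}\big(\|\ve(0)\|^2-2\big)+O(\sqrt\eps).
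\end{equation}
In particular, stopping does not occur.

\emph{The rows of $B$.} By Lemmas \ref{lem1}(c) and \ref{lem2}(c), all sweeps of $S$ together move $\mU_B\ve$ by $O(\Lambda\eps^5)$. In the same way as above, \eqref{drift} gives
\[
\mU_B\ve(t)=e^{-t}\mU_B\ve(0)-\int_0^te^{s-t}\theta(s)\|\ve(s)\|\,\mU_B\vv^\perp(s)\,{\rm d}s+O(\eps^2).
\]
For $s\ge\Lambda/2$, this yields $\|\mU_B\ve(s)\|=O(\sqrt\eps)$, and hence $\mU_B\vv^\perp(s)=\vy_B/\|\vy_B\|+O(\sqrt\eps)$. For the same $s$, \eqref{normode} yields $\|\ve(s)\|=\sqrt2+O(\sqrt\eps)$. At $t=\Lambda$, the range $s<\Lambda/2$ contributes $O(\eps^2)$ to the integral. Substituting $\theta$, we obtain
\begin{equation}\label{capture}
\mU_B\ve(\Lambda)=-(1+\eps^{1/4})\vy_B+O(\eps).
\end{equation}

\emph{The last sweep.} Here $\|\rho\|=O(\sqrt\eps)$ and $\|V\|=O(\eps^5)$. By \eqref{held} and Lemma \ref{lem2}(b), the rows of $S$ that get target $0$ have weight $O(\eps^2)$. A row of $B$ gets target $0$ only if
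\[
\eps^{1/4}y_j\le\big|\vu_j^{\rm T}\ve(\Lambda)+(1+\eps^{1/4})y_j\big|+V_j.
\]
By \eqref{capture}, these rows have weight $O(\eps^{3/2})$. Discard all rows with target $0$. If more than $k$ remain, keep the $k$ heaviest, which loses at most a fraction $\eps^2$ of the weight. Lemma \ref{lem2}(a) and (c), together with \eqref{normode}, now give \eqref{lock} at the level \eqref{newlevel}.

\medskip\noindent{\bf Step 4)}
By \eqref{sweep}, \eqref{entropy} and the chain rule, the relative entropy of $\mathbb Q$ with respect to the true law $\mathbb P$ is
\[
\mathcal D\le(1+C\eps^{1/4})\,\frac n2\int_0^\Lambda\theta(t)^2\,{\rm d}t+O(\eps^2n)\le(1+C\eps^{1/4})\frac{n\Delta}8.
\]
The data processing inequality gives $\ln\mathbb P(A)\ge-(\mathcal D+\ln2)/\mathbb Q(A)$ for every event $A$. Put $a=1/8+\eta/4$ and $g=(1-C\sqrt\eps)\Delta$. For small $\eps$, Step 3 shows that the level is multiplied by a factor in $[e^g,2]$ with $\mathbb P$-probability at least $e^{-ang}$. This takes at most $2\Lambda n$ iterations, and $g\ge\eps/2$.

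By the Markov property and induction, a lock at level $T$ reaches a level in $[T_1,2T_1]$ with probability at least $(T/2T_1)^{an}$. At that point write $\vx=\lambda\vx^*+\vw$ with $\vw\perp\vx^*$. Since $T_1$ is small, $\lambda>0$ and $\|\vx\|\le2$. Also,
\[
\mU_S\vw=(\mU_S\ve+2\vy_S)-(1+\lambda)\vy_S,
\]
so \eqref{lock} gives $\|\vw\|\ge\sqrt{T_1}/4$, and Lemma \ref{lem4} applies. Including Step 1, the iterates cross within $H_0n\ln(1/\delta)$ iterations with probability at least $e^{-C(\eta)n}\delta^{(1/4+\eta/2)n}$. Taking $\delta_0$ small proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm2}}

Let $[z]_K$ be the point of $[-K,K]$ nearest to $z$, and put
\[
\psi_K(z,z')=-z[z']_K-z^2/2.
\]
The following lemma is proved in Appendix \ref{app5}.

\begin{lem}\label{lem5}
Fix $\beta\in(0,1)$, $\tau\ge1$ and $\alpha\ge\alpha_0(\beta,\tau)$. For every sufficiently large $K$ there is $\kappa>0$ such that, with high probability,
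\[
\frac1m\sum_j\exp\big(\beta\psi_K(z_j(\vv),z_j(\vs))\big)\le1+3\ip\vv\vs_-+\frac1\tau
\]
for all $\|\vv\|\le2/3$ and all $\|\vs\|\le1$ with $\vs$ in the span of at most $\kappa n$ rows.
\end{lem}

Fix $\beta,\tau,\alpha$ as in the lemma, and let $R>1$. The first three steps find $r_0>0$ such that, with high probability,
\begin{equation}\label{onescale}
\mathbb P\Big(\max_{t\le\tau n}\|\ve_t\|\ge3Rr\Big)\le\big(e^8R^{-\beta/4}\big)^n
\qquad\text{whenever }\|\ve_0\|\le r\text{ and }0<r\le r_0.
\end{equation}
Step 4 combines the scales.

We choose $h$ small, then $K$ large, then $\kappa\le h$ small, and then $r_0$ small. Below, $o(1)$ denotes a quantity that these choices make arbitrarily small for large $n$, uniformly over trajectories.

\medskip\noindent{\bf Step 1)}
Rescale so that $r=1$. Split the run into $Q=\lceil\tau n/\ell\rceil$ blocks of $\ell=\lceil hn\rceil$ iterations, and put $\mu=\mu(2\ell)$. In Steps 1--3, $\ve_b$ denotes the error after block $b$. Let $B_b$ be the set of rows used in that block, let $\mU_b=\mU_{B_b}$, and let $\mP_b$ project onto their span. Let $\rho(b)$ be the vector $\rho$ of Lemma \ref{lem2} for this block.

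Let $\xi_j(b)$ be the latest target of row $j$ at the end of block $b$, or $0$ if the row has not been used. Define
\[
N_b=\{j:\xi_j(b-1)=0,\ \xi_j(b)\ne0\}\subset B_b,\qquad T_b=1+4\sum_{i\le b}\|\vy_{N_i}\|^2.
\]
Then $\|\xi(b)\|^2\le T_b$.

Consider a trajectory in the event of \eqref{onescale}. By Lemma \ref{lem2}(c), there is a first $q\le Q$ with $\|\ve_q\|\ge R$ or $T_q\ge R^2$. Lemma \ref{lem2}(a) and (c) give $2\|\vy_{N_q}\|\le4R$, so $T_q\le17R^2$.

Put $J=\bigcup_{b\le q}N_b$. Before rescaling, $J$ has weight at most $5R^2r_0^2$. With high probability, at most $\kappa n/2$ of the original $y_j$ are below $\kappa/(8\alpha\sqrt n)$. Thus $|J|\le\kappa n$ if $r_0$ is small.

Given numbers $\gamma_b\in[0,1]$, define a reference trajectory $\vs_b=\sum_j\sigma_j(b)\vu_j$ by $\sigma(0)=0$ and
\[
\sigma_j(b)=\begin{cases}\xi_j(b),&j\in B_b,\\(1-\gamma_{b-1})\sigma_j(b-1),&j\notin B_b.\end{cases}
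\]
We have $|\sigma_j(b)|\le|\xi_j(b)|$. So, for $b\le q$, the vector $\sigma(b)$ is supported on $J$ and $\|\vs_b\|^2\le(1+\mu)T_b$. Put $\vf_b=\ve_b-\vs_b$ and $\vf_b'=\vf_b+\gamma_b\vs_b$. Then
\begin{equation}\label{frec}
(\mI-\mP_b)\vf_b=(\mI-\mP_b)\vf'_{b-1},\qquad\|\mP_b\vf_b\|\le C\mu R.
\end{equation}
The identity follows from the definitions. The bound follows from Lemma \ref{lem2}(a) and from Lemma \ref{lem1}(c) applied to $B_b\cup J$.

Take all $\gamma_b=0$ for the moment, so that $\sigma=\xi$. Telescoping $\|\vf_b\|^2$ with \eqref{frec} gives $\sum_{b\le q}\|\mP_b\vf_{b-1}\|^2\le1+CQ\mu^2R^2$. Moreover, $\rho_j(b)\le|\vu_j^{\rm T}\ve_{b-1}-\xi_j(b-1)|$, so $\|\rho(b)\|\le2\|\mP_b\vf_{b-1}\|+C\mu R$. Hence
\[
\mathcal E:=\sum_{b\le q}\|\rho(b)\|^2\le C(1+Q\mu^2R^2).
\]
This bound does not involve the $\gamma_b$. Since $Q\le2\tau/h$ and $\mu^2\le Ch\ln(e\alpha/h)$, we obtain
\begin{equation}\label{small}
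\mu\mathcal E+\mu\sqrt{\mathcal E}+\mu^2\sqrt Q=o(1).
\end{equation}

\medskip\noindent{\bf Step 2)}
We next build a backward process that detects the rows in $N_b$. Let $\theta_b\le1$ be the average of $1/T$ over $[T_{b-1},T_b]$, with $\theta_b=1/T_b$ if this interval is a point. Put
\[
\vg_b=-\theta_b\sum_{j\in N_b}y_j\vu_j.
\]
The definition of $\theta_b$ and Jensen's inequality give
\begin{equation}\label{gb}
\sum_{b\le q}\theta_b\|\vy_{N_b}\|^2=\frac14\ln T_q,\qquad
\|\vg_b\|^2\le\frac{1+\mu}4\Big(\frac1{T_{b-1}}-\frac1{T_b}\Big).
\end{equation}
Fix a $1/2$-net of the unit sphere with at most $5^n$ points. Choose $\vw$ in it with $\ip\vw{\ve_q}\ge\|\ve_q\|/2$, and define
\begin{equation}\label{dual}
\vv_q=\frac{\vw}{2\sqrt{T_q}},\qquad\vv_{b-1}=(\mI-\mP_b)\vv_b+\mP_b\vg_b.
\end{equation}
The two terms of $\vv_{b-1}$ are orthogonal. Therefore \eqref{gb} implies
\begin{equation}\label{dualnorm}
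\|\vv_b\|^2\le\frac{1+\mu}{4T_b},\qquad\sum_{b\le q}\|\mP_b\vv_b\|^2\le1.
\end{equation}
Put $a_b=\|(\mI-\mP_b)\vv_b\|^2$. For $b<q$ we have $\|\mP_b\vv_b\|^2\le a_{b+1}-a_b+\|\vg_{b+1}\|^2$. Since $T_b$ is nondecreasing, summation gives
\begin{equation}\label{dualenergy}
\sum_{b\le q}T_b\|\mP_b\vv_b\|^2\le T_q\|\vv_q\|^2+\sum_{b\le q}T_{b-1}\|\vg_b\|^2\le\frac14+\frac{1+\mu}4\ln T_q.
\end{equation}

Now set $p_b=\ip{\vv_b}{\vs_b}$ and choose
\[
\gamma_b=\frac{3\ell}{\beta n}\,\mathbb I\{p_b<0\}.
\]
This is a valid recursive definition, because $\vv_b$ does not involve $\gamma$, and $\vs_b$ involves only $\gamma_0,\dots,\gamma_{b-1}$. On our trajectory $\mP_b\vg_b=\vg_b$. By \eqref{frec} and \eqref{dual},
\[
\ip{\vv_b}{\vf'_b}=\gamma_bp_b+\ip{\mP_b\vv_b}{\vf_b}+\ip{\vv_{b-1}-\vg_b}{\vf'_{b-1}}.
\]
Summing over $b$ yields
\begin{equation}\label{identity}
\ip{\vv_q}{\vf'_q}-\ip{\vv_0}{\ve_0}+\sum_{b\le q}\ip{\vg_b}{\vf'_{b-1}}
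=\sum_{b\le q}\big(\gamma_bp_b+\ip{\mP_b\vv_b}{\vf_b}\big).
\end{equation}

\emph{The left side of \eqref{identity}.} The first two terms sum to at least $\|\ve_q\|/(4\sqrt{T_q})-2$. The vectors $\vg_b$ and $\vs_{b-1}$ are combinations of disjoint subsets of $J$. So Lemma \ref{lem1}(c) gives $\sum_b|\ip{\vg_b}{\vs_{b-1}}|\le CQR^2\mu(\kappa n)=o(1)$.

For $j\in N_b$, use the notation of Lemma \ref{lem2} for block $b$. Then
\[
-y_jx_j\ge y_j^2-y_jV_j-V_j(\rho_j+3V_j).
\]
If $y_j>V_j$, this follows from part (b) of that lemma. Otherwise it follows from $|x_j|\le\rho_j+2y_j$. Summed over all $b$ and $j$, the subtracted terms are at most $CR\mu\sqrt{\mathcal E}+C\mu\mathcal E=o(1)$. By \eqref{gb}, the left side of \eqref{identity} is therefore at least
\begin{equation}\label{left}
\frac14\ln T_q+\frac{\|\ve_q\|}{4\sqrt{T_q}}-2-o(1).
\end{equation}

\emph{The right side of \eqref{identity}.} Replace $\ip{\mP_b\vv_b}{\vf_b}$ by $\ip{\mU_b\vv_b}{\mU_b\vf_b}$. By \eqref{frec} and \eqref{dualnorm}, the total error is at most $C\mu^2R\sqrt Q$. Next replace $\vu_j^{\rm T}\ve_b$ by $\sigma_j(b)$ for $j\in B_b$. By Lemma \ref{lem2}(a), the total error is at most $C\mu\sqrt{\mathcal E}$. Thus \eqref{small} gives
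\[
\sum_{b\le q}\ip{\mP_b\vv_b}{\vf_b}=-\sum_{b\le q}\sum_{j\in B_b}(\vu_j^{\rm T}\vv_b)\big(\vu_j^{\rm T}\vs_b-\sigma_j(b)\big)+o(1).
\]
Put $t_b=\sqrt{(1+\mu)T_b}$, $\hat\vs_b=\vs_b/t_b$ and $\hat\vv_b=t_b\vv_b$. Then $\|\hat\vs_b\|\le1$, $\|\hat\vv_b\|\le2/3$ and $\ip{\hat\vv_b}{\hat\vs_b}=p_b$.

The vectors $(\vu_j^{\rm T}\vs_b-\sigma_j(b))_j$ and $(t_b[z_j(\hat\vs_b)]_K/\sqrt n)_j$ differ only on $J$ and on the rows with $|z_j(\hat\vs_b)|>K$. There are at most $2m/K^2$ of the latter, by Lemma \ref{lem1}(a). By Lemma \ref{lem1}(c), the difference has norm at most
\[
CR\big(\mu(\kappa n+2m/K^2)+K\sqrt\kappa\big).
\]
This is $o(1)$ even after multiplication by $\sqrt Q$, because $K$ and $\kappa$ are chosen after $h$. So we may use the second vector in place of the first. Finally, \eqref{dualenergy} gives
\[
\frac1{2n}\sum_{b\le q}\sum_{j\in B_b}z_j(\hat\vv_b)^2\le\frac18+\frac18\ln T_q+o(1).
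\]

Combining these estimates with \eqref{left}, we see that
\begin{equation}\label{defX}
X:=\sum_{b\le q}\Big(\beta\sum_{j\in B_b}\psi_K\big(z_j(\hat\vv_b),z_j(\hat\vs_b)\big)-3\ell(p_b)_-\Big)
\end{equation}
satisfies
\begin{equation}\label{Xlarge}
X\ge\beta n\Big(\frac18\ln T_q+\frac{\|\ve_q\|}{4\sqrt{T_q}}-3\Big)\ge\beta n\Big(\frac14\ln R-3\Big).
\end{equation}
The last inequality is immediate if $T_q\ge R^2$. Otherwise $\|\ve_q\|\ge R$, and it follows from $R/\sqrt{T_q}\ge\ln(R/\sqrt{T_q})$.

\medskip\noindent{\bf Step 3)}
Call the following data the \emph{pattern} of the trajectory:
\[
q,\quad\vw,\quad J,\quad\big(B_b\cap J,\ \xi(b),\ \gamma_b\big)_{b\le q}.
\]
For small $\kappa$, the number of patterns is at most
\[
Q\,5^n\,(em/\kappa n)^{\kappa n}\,4^{Q\kappa n}\,2^Q\le e^{2n}.
\]
Fix a pattern that occurs. It determines $T_b$, $\vg_b$ and $\vs_b$. With these held fixed, use \eqref{dual} and \eqref{defX} to define $X$ for \emph{every} outcome of the indices. We do not condition on the pattern. The bound \eqref{dualnorm} holds for every outcome. The vector $\vv_b$ depends only on $B_{b+1},\dots,B_q$, so it is independent of $B_b$.

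If a block had a Poisson number of iterations with mean $\ell$, each row would belong to it independently with probability $\pi=1-e^{-\ell/m}\le\ell/m$. That number equals $\ell$ with probability at least $1/(e\sqrt\ell)$. Hence, for fixed $\phi_j\ge0$,
\[
\E\prod_{j\in B_b}\phi_j\le e\sqrt\ell\,\prod_j\big(1+\pi(\phi_j-1)\big)\le e\sqrt\ell\,\exp\Big(\pi\sum_j(\phi_j-1)\Big).
\]
Apply this with Lemma \ref{lem5} for $b=1,2,\dots,q$, each time conditioning on the later blocks. We get
\[
\E e^X\le(e\sqrt\ell)^Qe^{Q\ell/\tau}\le e^{3n}.
\]
Markov's inequality, \eqref{Xlarge} and a union bound over patterns prove \eqref{onescale}.

\medskip\noindent{\bf Step 4)}
Take $\beta=1-\eta$, take $R$ large in terms of $\eta$, and put $\tau=2H\ln(6R)/\eta$. These choices determine $\alpha_0$. We may assume $r_0\le r_*$. Let $\delta_i=(6R)^i\delta$ and $L=\lfloor\ln(r_0/\delta)/\ln(6R)\rfloor$.

By \eqref{norm}, one iteration at most doubles the error norm. When the norm first reaches $3R\delta_i$, it is therefore at most $\delta_{i+1}$. So an escape requires $L$ successive passages, the $i$th from norm at most $\delta_i$ to norm at least $3R\delta_i$.

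In a run of $Hn\ln(1/\delta)$ iterations with $\delta$ small, at most $\eta L$ passages last longer than $\tau n$. Take a union bound over the set of the other passages, and apply \eqref{onescale} with the strong Markov property. The escape probability is at most
\[
2^L\big(e^8R^{-\beta/4}\big)^{(1-\eta)Ln}.
\]
Since $(1-\eta)^2/4>1/4-\eta/2$, this is at most $\delta^{(1/4-\eta)n}$ for $R$ large and then $\delta$ small. \qed

\begin{rem}
A weaker bound follows for unlimited runs. By \cite[Lemmas 3.1 and 3.2]{JG}, for a small absolute $r_*$ and $m\ge Cn$, with high probability one iteration multiplies the mean squared error by at most $1-1/(4n)$ whenever $\|\ve\|\le r_*$. The supermartingale maximal inequality then bounds the probability of a first escape after time $Hn\ln(1/\delta)$ by $C\delta^{2+H/4}$. Thus, for each $p$, the probability of ever escaping is at most $\delta^p$ for a sufficiently large fixed $\alpha$, small $\delta$ and large $n$. This is the form of improvement suggested in \cite{JG}.
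\end{rem}

\section{Conclusion}

For real Gaussian Kaczmarz phase retrieval, the escape exponent under the independence assumption is $1/3$. With data reuse it is at most $1/4+\eta$ for every sufficiently large pool of subexponential size, when the initial error is small but at least $\ln n/(m\sqrt n)$. So the two data models predict nearly the same mean progress at large $\alpha$, but escape probabilities that differ by a factor of at least about $\delta^{-n/12}$. The constant $1/4$ is sharp on runs of $O(n\ln(1/\delta))$ iterations in the limit of a large fixed sampling rate. We have not determined the exponent for unlimited runs, or its exact value at a given finite $\alpha$.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem1}}\label{app1}

None of the statements depends on the signs of the rows, so we may take the $\vu_j$ uniform on the sphere. Part (a) is the covariance bound for isotropic sub-Gaussian rows \cite[Theorem 4.6.1]{HDP}.

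Intersections of six half-spaces have VC dimension $O(n)$. By the VC law of large numbers \cite[Theorem 8.3.23]{HDP} and the bounded differences inequality, their empirical probabilities are uniformly within $C/\sqrt\alpha$ of their means, with high probability. Marginals of $\sqrt n\,\vu_j$ of fixed dimension converge in total variation to Gaussian ones. This proves the first claim of (b). For the second, approximate $\Phi$ uniformly on a large cube by a linear combination of indicators of boxes. Outside the cube, use linear growth and (a).

For a fixed set of $\ell\le n$ Gaussian rows, all singular values lie within $\sqrt\ell+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ \cite{DS}. Take $t^2=4\ell\ln(em/\ell)$ and sum over all sets and sizes. The total failure probability is at most $2\sum_{\ell\le n}e^{-\ell\ln(em/\ell)}=o(1)$. The case $\ell=1$ controls the row norms, so normalizing the rows changes only the constant in (c). \qed

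\subsection{Proof of Lemma \ref{lem2}}\label{app2}

We use the dyadic decomposition of Rademacher and Menshov, in its square-variation form; see \cite{LL}. Repeating the last row changes nothing, so we may assume that the length $N\le2\ell$ of the run is a power of two.

Write iteration $t$ as $\ve_t=\ve_{t-1}-d_t\vu_{j_t}$. For an interval $I$ of times and $j\in B$, put
\[
D_j(I)=\sum_{t\in I,\ j_t=j}d_t,\qquad h_j(I)=\sum_{i\ne j}\ip{\vu_j}{\vu_i}D_i(I).
\]
Over $I$, the value $\vu_j^{\rm T}\ve$ changes by $-D_j(I)-h_j(I)$. Call $(s,t]$ a \emph{$j$-interval} if each endpoint is $0$, $N$, or a time at which $j$ is used. Let $V_j^2$ be the maximum of $\sum_Ih_j(I)^2$ over families of disjoint $j$-intervals.

Part (a) follows by considering the interval after the last use of $j$. Between consecutive uses $s<t$, the target can change only if $|h_j((s,t])|\ge y_j$. So if $y_j>V_j$, the last target equals the first. Just before the first use, $\vu_j^{\rm T}\ve$ is within $V_j$ of $x_j$. This proves (b).

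The first use of $j$ has $|d_t|\le\rho_j+V_j$. For any two uses $s<t$, the targets differ by $0$ or $2y_j$. In the latter case, some $j$-interval in $(s,t]$ has $|h_j|\ge y_j$. Hence $|D_j((s,t])|\le3\max|h_j(I)|$, where the maximum is over $j$-intervals $I\subset(s,t]$.

Given disjoint intervals of times, the uses of $j$ in them, other than the first use, are exactly the uses in a family of disjoint intervals of this form. Therefore every family of disjoint intervals satisfies
\begin{equation}\label{varD}
\Big(\sum_ID_j(I)^2\Big)^{1/2}\le\rho_j+4V_j.
\end{equation}

Split each $j$-interval into maximal dyadic intervals, with at most two of each length. The parent $\hat I$ of each piece $I$ contains a use of $j$, namely an endpoint of the $j$-interval. For $I=(0,N]$ we put $\hat I=I$. Thus
\[
V_j\le\sqrt2\sum_i\Big(\sum_{|I|=2^i,\ j\text{ used in }\hat I}h_j(I)^2\Big)^{1/2}.
\]
Lemma \ref{lem1}(c), applied to the rows used in $\hat I$, gives
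\[
\sum_{j\text{ used in }\hat I}h_j(I)^2\le(C_1/C_0)^2\,\mu(|\hat I|)^2\,\|D(I)\|^2.
\]
The sum of $\mu(2^i)$ over $2^i\le N$ is at most $C\mu(\ell)$. For $C_0$ large, Minkowski's inequality and \eqref{varD} therefore give
\[
\|V\|\le\tfrac12\mu(\ell)\big(\|\rho\|+4\|V\|\big),
\]
and so $\|V\|\le\mu(\ell)\|\rho\|$. Part (c) follows from \eqref{varD} for the whole run, together with $\|\rho\|\le\|\mU_B\ve\|$ and $\|\mU_B\|^2\le1.1$. \qed

\subsection{Proof of Lemma \ref{lem3}}\label{app3}

Put $y_*=\frac14\sqrt{\ln\alpha/n}=o(1)$. Consider the shells $\{j:y<y_j\le2y\}$, where $y$ is a power of two between $\sqrt{\ln n}/(m\sqrt n)$ and $y_*$. The density of $y_j$ at $s\le1/2$ is at least $c\sqrt n\,e^{-ns^2}$, so a shell has expected size at least $cm\sqrt n\,y\,e^{-4ny^2}$.

For $y\le n^{-1/2}$ this is at least $cm\sqrt n\,y$, a geometric sequence whose terms are at least $c\sqrt{\ln n}$. For the other $O(\ln n)$ shells it is at least $cm\alpha^{-1/4}\ge2n$. By Chebyshev's inequality and a union bound, with high probability every shell has at least $c\sqrt{\ln n}$ rows and the top shell has at least $n$.

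Use the shell with the largest $y\le\min(\sqrt W,y_*)$. Then $W/y^2\le\max(4,64Wn/\ln\alpha)$. At most $W/(\eps y^2)$ of its rows lie in $S$. Whether $\sqrt W\le y_*$ or not, the size bounds above leave at least $1+W/y^2$ other rows. Add these to $B$ until its weight reaches $W$. The final weight is at most $W+4y^2\le5W$, and $|B|\le1+W/y^2$. \qed

\subsection{Proof of Lemma \ref{lem4}}\label{app4}

While $\lambda\ge0$, require the selected row $\vu$, with $y=\vu^{\rm T}\vx^*$, to satisfy
\[
1\le\sqrt n\,y\le2,\qquad-y/2\le\vu^{\rm T}\vx<0.
\]
The next iterate is $\vx-(y+\vu^{\rm T}\vx)\vu$. So $\lambda$ decreases by at least $y^2/2\ge1/(2n)$, while $\|\vx\|^2$ increases by an amount in $[0,y^2]$. Until crossing, $\|\vw\|$ is therefore nondecreasing and $\|\vx\|^2+2\lambda\le8$.

On this compact range of $(\lambda,\|\vw\|)$, the required event has Gaussian probability at least $c(\omega)>0$. By Lemma \ref{lem1}(b), or by convergence of spherical marginals for infinite measurements, its probability is at least $c(\omega)/2$. After at most $4n+1$ such iterations, $\lambda<0$. \qed

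\subsection{Proof of Lemma \ref{lem5}}\label{app5}

Let $Z,Z'$ be the inner products of a standard Gaussian vector with $\vv,\vs$, and put $p=\ip\vv\vs\ge-2/3$. Conditioning on $Z$ gives
\[
\E e^{-ZZ'-Z^2/2}=\big((1+p)^2+\|\vv\|^2(1-\|\vs\|^2)\big)^{-1/2}\le\frac1{1+p}\le1+3p_-.
\]
By Jensen's inequality, the bound $1+3p_-$ also holds when the exponent is multiplied by $\beta$.

For fixed $\|\vs\|\le1$, the even moments of $z=z_j(\vs)$ are at most those of a standard Gaussian variable. Hence
\begin{equation}\label{mgf}
\E e^{tz^2}\le(1-2t)^{-1/2},\qquad0\le t<1/2.
\end{equation}
So there is $K_0(\beta,\tau)$ with $\E[e^{\beta z^2/2};|z|>K_0]\le1/(4\tau)$. Let $\chi$ be an even Lipschitz cutoff, equal to $1$ on $[-K_0,K_0]$ and to $0$ outside $[-2K_0,2K_0]$. For $K\ge2K_0$, completing the square gives
\[
e^{\beta\psi_K(z,z')}\le\chi(z')e^{-\beta zz'-\beta z^2/2}+\phi(z'),\qquad\phi(z')=(1-\chi(z'))e^{\beta[z']_K^2/2}.
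\]
The first term is bounded, continuous, even and independent of $K$. By Lemma \ref{lem1}(b), its average over the pool is at most $1+3p_-+1/(4\tau)$ when $\alpha\ge\alpha_0(\beta,\tau)$.

The function $\phi$ is bounded and Lipschitz. Fix a set $J$ of at most $\kappa n$ rows and condition on them. For a fixed $\vs$ in the unit ball of their span, Hoeffding's inequality gives $\frac1m\sum_{j\notin J}\phi(z_j(\vs))\le1/(2\tau)$, except with probability $e^{-c'n}$. Take a net of this ball with at most $e^{C'\kappa n}$ points. By Lemma \ref{lem1}(a), it can be chosen fine enough that the bound extends to the whole ball with an additional error $1/(8\tau)$. Here $c'$ and $C'$ depend only on $K,\beta,\tau$.

For small $\kappa$, the union bound over the net and over the at most $(em/\kappa n)^{\kappa n}$ sets $J$ tends to zero. The rows in $J$ contribute at most $\kappa e^{K^2}\le1/(8\tau)$. Adding the errors proves the lemma. \qed

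\subsection{Proof of Theorem \ref{thm3}}

\emph{Upper bound.} We apply the stopping argument of \cite{TV,JG} to a moment of order proportional to $n$. Put $q=(1/6-\eta/4)n$ and $z=\sqrt n\,\vu^{\rm T}\hat\ve$, and let $\ve'$ be the next error. By \eqref{norm},
\[
\E\frac{\|\ve'\|^{2q}}{\|\ve\|^{2q}}\le\E e^{-qz^2/n}+\E\big[e^{3qz^2/n};\ \vu\text{ is wrong}\big].
\]
The first term converges to $(1+2q/n)^{-1/2}<1$. A row is wrong with probability at most $\|\ve\|$, and $3q/n<1/2$. By \eqref{mgf} and H\"older's inequality, the second term tends to zero with $\|\ve\|$, uniformly in $n$.

So there is $r=r(\eta,r_*)\le r_*$ such that $\|\ve_t\|^{2q}$, stopped when $\|\ve_t\|>r$, is a supermartingale. The escape probability is at most $(\delta/r)^{2q}$, which is at most $\delta^{(1/3-\eta)n}$ for small $\delta$.

\emph{Lower bound.} Take $\zeta$ small in terms of $\eta$, and write $\vx=\lambda\vx^*+\vw$ with $\vw\perp\vx^*$. Initially $\lambda=1$ and $\|\vw\|=\delta$. While $\|\vw\|<\zeta$, require $s=-\vu^{\rm T}\vw/\|\vw\|$ and $y=\vu^{\rm T}\vx^*$ to satisfy
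\[
\zeta\le s\le\zeta+\zeta^2,\qquad(1-\zeta)s\|\vw\|\le\lambda y<s\|\vw\|.
\]
Suppose $1/2\le\lambda\le1$. Then $-\zeta s\|\vw\|\le\vu^{\rm T}\vx<0$, so the next iterate is $\vx-d\vu$ with $d\ge(1-2\zeta)s\|\vw\|$. Its components satisfy
\[
\lambda'=\lambda-dy,\qquad\|\vw'\|^2=\|\vw\|^2+2ds\|\vw\|+d^2(1-y^2)\ge\big(1+(3-C\zeta)\zeta^2\big)\|\vw\|^2.
\]
Since $d\le y\le2s\|\vw\|$, the quantity $\lambda+\|\vw\|^2$ does not decrease and $\|\vw'\|\le2\zeta$. Thus $\lambda$ stays in $[1/2,1]$. We reach $\|\vw\|\ge\zeta$ after at most $1+(1+C\zeta)\frac{2\ln(1/\delta)}{3\zeta^2}=o(n)$ iterations.

On $y>0$, the pair $(s,y)$ has density $\frac{n-2}{\pi}(1-s^2-y^2)^{(n-4)/2}$. The required region has area at least $\zeta^4\delta=e^{-o(n)}$. So each iteration has probability at least $\exp(-(1+C\zeta)n\zeta^2/2)$. Multiplying these probabilities and applying Lemma \ref{lem4} gives a crossing probability of at least $e^{-C(\zeta)n}\delta^{(1/3+C\zeta)n}$. This is at least $\delta^{(1/3+\eta)n}$ for $\zeta$ small and then $\delta$ small. \qed

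\end{document}
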